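# Efficient Gap-Free Fourier Interpolation from a Near-Linear Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a sum of $k$ sinusoids from samples corrupted by arbitrary noise, when the frequencies are real numbers that may be arbitrarily close together. The best efficient algorithm known to us takes $\widetilde O(k^4)$ samples, while $\Omega(k)$ are necessary. We close this gap up to logarithmic factors, with an algorithm that uses $\widetilde O(k)$ samples and $\widetilde O(k)$ time. Apart from an arbitrarily small multiple of the signal norm, its error is at most $1+\varepsilon$ times the noise, and the constant $1$ is optimal. The result extends to damped exponentials, to any fixed number of variables, and to $d_1\times d_2$ matrix-valued signals. For these we use $\widetilde O(k(d_1+d_2))$ scalar measurements, which is again optimal up to logarithms. Our tensor formulation follows the treatment of low-rank tensor bandits by Yi et al. (2023). We show that one fixed isometry turns every such signal into a tensor whose slices have nearly the smallest possible total rank, up to a negligible tail. We then alternate between exploring the subspace of this tensor and refining the estimate.

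**Keywords:** Fourier interpolation; Sparse Fourier transform; Transformed t-SVD; Exponential sums; Sample complexity

## 1. Introduction

Many measured signals are superpositions of a few oscillations. In the basic model, a learner samples

$$x(t)=x^\star(t)+g(t),\qquad x^\star(t)=\sum_{j=1}^k v_je^{2\pi \mathrm if_jt},\qquad t\in[0,1],$$

where $f_j\in[-F,F]$ and $g$ is an arbitrary noise function. If the frequencies are well separated, near-linearly many samples identify them (Price and Song, 2015). If they are not, identifying them can require exponentially small noise (Moitra, 2015).

Chen et al. (2016) showed that the signal can be recovered even when its frequencies cannot. Their algorithm returns $\widehat x$ with

$$\|\widehat x-x^\star\|\le C\big(\|g\|+\delta\|x^\star\|\big)\tag{1}$$

in the $L_2[0,1]$ norm, in time polynomial in $k$, $\log F$ and $\log(1/\delta)$. This task is called *Fourier interpolation without a frequency gap*. Song et al. (2023) lowered the number of samples to $\widetilde O(k^4)$. These works leave open whether the absence of a gap costs a polynomial factor in $k$.

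The difficulty is cancellation. Nearby frequencies with huge amplitudes can imitate any polynomial of degree $k-1$. The signal may then concentrate near an endpoint, or oscillate at rates far from every $f_j$. We avoid tracking the frequencies by working with a quantity that cancellation cannot increase: the rank of the kernel $x^\star(s-t)$.

### 1.1 Applications of gap-free interpolation

Two examples motivate the general model of Section 3.

#### 1.1.1 Overlapping lines in spectroscopy

A magnetic resonance signal is modeled as a sum of damped oscillations in one or several time variables. Spectral lines often overlap, and each sampled time point is costly. A useful guarantee should therefore allow damping and several variables, and should assume no separation.

#### 1.1.2 Clustered modes in multi-channel systems

The impulse response of a linear system with $k$ states is a matrix-valued exponential sum with $k$ rank-one terms, or a limit of such sums. Nearly repeated modes are common. Measuring all $d_1d_2$ channels separately ignores the fact that the system has only $O(k(d_1+d_2))$ parameters.

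### 1.2 Contributions

The paper answers three questions.

- Is there one representation in which all sums of $k$ exponentials have complexity nearly linear in $k$?
- Can a signal be learned in that representation without scanning the frequency band?
- How many samples are needed, and how much must the noise be amplified?

#### 1.2.1 Modeling paradigm

Yi et al. (2023) transform one mode of an unknown tensor isometrically, so that it becomes a block-diagonal matrix of low rank. For the discrete Fourier transform, this matrix is unitarily equivalent to a block-circulant matrix. An exponential sum instead has a low-rank block-*Toeplitz* kernel. We show that smooth windowing converts Toeplitz rank into approximate circulant rank, at a polylogarithmic cost (Theorem 1).

#### 1.2.2 Algorithmic paradigm

Our algorithm, Windowed Explore Subspace Then Refine (W-ESTR), treats the transformed signal as almost low-dimensional. Exploration finds the important slices and estimates them. Refinement projects onto the leading singular subspaces. As in Yi et al. (2023), the error is controlled by pairing the tensor spectral norm with the tensor nuclear norm.

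#### 1.2.3 Theoretical implications

For the scalar problem (1), the dependence on $k$ is as follows.

| Method | Samples | Time |
|---|---|---|
| Chen et al. (2016) | polynomial | polynomial |
| Chen and Price (2019) | $\widetilde O(k^4)$ | exponential |
| Song et al. (2023) | $\widetilde O(k^4)$ | polynomial |
| W-ESTR (Theorem 2) | $\widetilde O(k)$ | $\widetilde O(k)$ |
| Lower bound (Theorem 3) | $\Omega(k)$ | $\Omega(k)$ |

#### 1.2.4 Practical implications

All queries can be chosen before any response is seen. The output can be written as a sum of $\widetilde O(k)$ damped exponentials. With polynomial post-processing and no further samples, it can also be put in the undamped form used in earlier work (Corollary 1). The study is theoretical: we report no experiments and have not optimized constants or logarithms.

### 1.3 Organization of the paper

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 gives the algorithm and its guarantees. Section 5 lists the remaining questions. Notation and proofs are in the appendices.

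## 2. Related work

The closest results are those in the table. They concern scalar, undamped signals of one variable. The two efficient algorithms multiply the signal by a single window that is nearly flat on the interval, locate clusters of frequencies, and fit a polynomial around each cluster. The window must fall off sharply at the endpoints, which widens every cluster by a polynomial in $k$. Jin et al. (2023) obtain near-linear complexity in any fixed dimension, but assume a gap. Avron et al. (2019) obtain near-linear sample bounds when the Fourier support is known. Their sampling density, like ours, grows toward the endpoints.

Another line of work uses the rank of Hankel matrices. Chen and Chi (2014) complete such matrices under an incoherence condition. Cai et al. (2016) need no separation, but observe Gaussian projections of the entire signal. Lee (2022) and Ostrovskii (2024) use several time scales, for system identification and for denoising. These methods work with the whole discretized signal, so they do not run in time polylogarithmic in the bandwidth. In operator theory, Rochberg (1987) and Peller (1988) describe Schatten norms of truncated convolution operators through localized spectra. The nuclear norm estimate in our proof of Theorem 1 is an elementary case of that principle.

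Our tensor formulation comes from Yi et al. (2023). They combine the transformed t-product (Kilmer and Martin, 2011; Kernfeld et al., 2015) with the explore-then-refine scheme that originates in Jun et al. (2019). They assume a transform under which the slices have low rank, as does work on tensor recovery such as Lu et al. (2018). Here the existence of such a transform is the main thing to prove. We use none of their theorems.

The other tools are established ones. Smooth windows that shrink toward a boundary appear in Coifman and Meyer (1991) and Israel (2015). Our location step is a continuous version of the hashing used in sparse Fourier transforms (Gilbert et al., 2005; Hassanieh et al., 2012). Truncating singular values jointly across slices follows Kilmer et al. (2021), and iterating such truncations follows Jain et al. (2010). The median rule for raising the success probability is due to Nemirovski and Yudin (1983).

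## 3. The gap-free interpolation model

Fix the number of variables $D$. Constants $C,c>0$ may depend on $D$ only. A *signal of order $k$* is a function

$$X^\star(t)=\sum_{j=1}^k \mathbf b_j\mathbf c_j^\top e^{\lambda_j\cdot t},\qquad t\in[0,1]^D,\tag{2}$$

with $\mathbf b_j\in\mathbb C^{d_1}$, $\mathbf c_j\in\mathbb C^{d_2}$ and $\lambda_j\in\mathbb C^D$. The learner has access to $X=X^\star+G$. A *query* consists of a point $t$ and a matrix $A$, and returns the scalar

$$\langle X(t),A\rangle=\operatorname{tr}\big(A^{\mathsf H}X(t)\big).$$

Errors are measured by $\|X\|^2=\int\|X(t)\|_F^2\,dt$.

**Assumption 1 (Bounded exponents).** For known $F>0$ and $\Gamma\ge0$, every coordinate satisfies $|\operatorname{Im}\lambda_{j,i}|\le2\pi F$ and $|\operatorname{Re}\lambda_{j,i}|\le\Gamma$.

Exponents may coincide, and amplitudes are unrestricted. Problem (1) is the case $D=d_1=d_2=1$ and $\Gamma=0$. An observation interval $[0,T]$ is handled by replacing $F$ with $FT$.

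**Assumption 2 (Oblivious noise).** The function $G$ is measurable, square integrable, and fixed before the learner draws its random numbers.

This is the noise model of Chen et al. (2016). The noise may depend on $X^\star$, and its norm is unknown.

**Assumption 3 (Cost of computation).** Exact arithmetic, elementary functions, and uniform or Gaussian draws have unit cost. An SVD of a $d_1\times d_2$ matrix costs $O(d_1d_2\min\{d_1,d_2\})$.

For scalar signals the SVD is just an absolute value.

## 4. Efficient algorithm for gap-free interpolation

### 4.1 The W-ESTR algorithm

Write $\mathrm e(x)=e^{2\pi\mathrm ix}$, and let $|n|$ be the maximum norm on $\mathbb Z^D$. Identify $Q=[-\frac12,\frac12]^D$ with the torus.

Appendix A constructs boxes $I_a\subset[0,1]^D$ and smooth windows $w_a$ supported in them, for $a\in\mathbb Z^D$. The boxes shrink geometrically toward the boundary, and $\sum_aw_a^2=1$ on the open cube. Let $\pi_a:Q\to I_a$ be the coordinatewise increasing affine bijection, and put

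$$X_a=|I_a|^{1/2}\,X\circ\pi_a,\qquad \omega_a=w_a\circ\pi_a .$$

The transform $L$ maps $X$ to the tensor with slices

$$(LX)_{a,n}=\int_Q\omega_a(u)X_a(u)\,\mathrm e(-n\cdot u)\,du,\qquad a,n\in\mathbb Z^D.$$

By Parseval's identity, $L^{\mathsf H}L=I$. The *rank* of a tensor will mean the sum of the ranks of its slices.

**Theorem 1 (Almost low-rank structure).** *For $\tau\in(0,\frac12)$ there are integers*

$$J=O\Big(\log\frac{k(2+\Gamma)}{\tau}\Big),\qquad K=O\Big(k\log^{4D}\frac k\tau\Big),\qquad N=O\Big(F+\frac{k^3}{\tau^2}\Big)$$

*with the following property. For every signal $X^\star$ of order $k$ that satisfies Assumption 1, there is a tensor $\mathcal W^\star$ such that*

1. *$W^\star_{a,n}=0$ unless $|a|\le J$ and $|n|\le N$;*
2. *$\sum_n\operatorname{rank}W^\star_{a,n}\le K$ for every $a$;*
3. *$\|LX^\star-\mathcal W^\star\|_F\le\tau\|X^\star\|$.*

The transform does not depend on the signal. The rank bound does not depend on $F$, $\Gamma$, $d_1$ or $d_2$.

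The algorithm treats each window separately, so we now drop the index $a$. Call a tensor $(M_n)$ *in-band* if $M_n=0$ for $|n|>N$. Let $\|\mathcal M\|_{(s)}$ be the Euclidean norm of the $s$ largest singular values among the slices with $|n|\le N$.

#### 4.1.1 Explore the low-rank subspace

Let $R$ be a square integrable matrix function on the torus, with tensor of Fourier coefficients $\mathcal R=(R_n)$. In our application it is the current residual. Below, a Gaussian matrix has independent standard complex normal entries, and $\mathbf 1_i$ is the $i$th coordinate vector.

**Algorithm 1: Explore$(R,N,s,\alpha,\eta')$**

Set $\theta=\alpha/(6\sqrt{2s})$, $b_0=\lceil\log_2(2N+1)\rceil$ and $r_0=\lceil\log_2(10\theta^{-2})\rceil$. Let $B$ be the least power of two that is at least $3\cdot10^5\,\theta^{-2}$, and let $B'=r_0B$.

1. *Locate.* Start with $S=\emptyset$ and perform $r_0$ independent trials as follows.
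   - Draw a Gaussian matrix $A$ and a uniform $\beta\in Q$. For $0\le q<B$ define
   $$z_q(u)=\frac1B\sum_{j=0}^{B-1}\langle R(u+j\beta),A\rangle\,\mathrm e(-jq/B).$$
   - For each $i\le D$ and $1\le b\le b_0$, draw $\lceil C\log(2b_0)\rceil$ uniform points $u$. Evaluate all $z_q$ at $u$ and at $u+2^{-b}\mathbf 1_i$ by FFT.
   - For each $q$ and $i$, start from $r=0$. For $b=1,\dots,b_0$, add $2^{b-1}$ to $r$ if, for most of the points drawn for $(i,b)$,
   $$\operatorname{Re}\big[z_q(u+2^{-b}\mathbf 1_i)\,\overline{z_q(u)}\,\mathrm e(-r2^{-b})\big]<0.$$
   - For each $q$, add to $S$ the vector with $|n|\le N$, if there is one, that has these $D$ residues modulo $2^{b_0}$.
2. *Estimate.* Let $m=\lceil C\alpha^{-2}(B'+s(d_1+d_2+\log B'))\rceil$. Draw fresh uniform $u_0,\beta$ and Gaussian $A_1,\dots,A_m$, and put $u_j=u_0+j\beta$. Set
$$\widehat R_n=\frac1m\sum_{j=1}^m\langle R(u_j),A_j\rangle\,A_j\,\mathrm e(-n\cdot u_j)\quad(n\in S),\qquad \widehat R_n=0\quad(n\notin S).$$
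3. *Select.* Run steps 1 and 2 independently $2\lceil C\log(1/\eta')\rceil+1$ times. Return the candidate whose median $\|\cdot\|_{(2s)}$ distance to the candidates is smallest.

**Lemma 1 (Exploration).** *Let $\alpha\in(0,1)$. With probability at least $1-\eta'$, Algorithm 1 returns an in-band tensor with*

$$\|\widehat{\mathcal R}-\mathcal R\|_{(2s)}\le\alpha\|\mathcal R\|_F .$$

#### 4.1.2 Interpolation with the refined subspace

Let $\mathcal T_s$ be the truncated t-SVD that keeps the $s$ largest singular values across all slices. We keep more than $K$ of them. The discarded part then has small spectral norm, so it is nearly orthogonal to every tensor of rank $K$.

**Lemma 2 (Refinement).** *Let $\mathcal W^\star$ be in-band with rank at most $K$, let $\mathcal C$ be any tensor, and put $\nu=\|\mathcal C-\mathcal W^\star\|_F$. Let $\alpha\in(0,1)$ and $s\ge K(1+\alpha^{-2})$. If $\mathcal Y$ is in-band and $\|\mathcal Y-\mathcal C\|_{(2s)}\le\zeta$, then $\widehat{\mathcal W}=\mathcal T_s(\mathcal Y)$ satisfies*

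$$\Big(\|\widehat{\mathcal W}-\mathcal W^\star\|_F^2+\|\widehat{\mathcal W}-\mathcal C\|_F^2\Big)^{1/2}\le(1+2\alpha)\nu+4\zeta .$$

**Algorithm 2: W-ESTR$(k,F,\Gamma,\varepsilon,\delta,\eta)$**

1. Set $\tau=\min\{\varepsilon,\delta\}/6$ and take $J,K,N$ from Theorem 1. Set
$$\alpha=\frac{\varepsilon}{20},\quad s=\lceil K(1+\alpha^{-2})\rceil,\quad i_0=\lceil\log_5(1/\tau)\rceil,\quad \eta'=\frac{\eta}{i_0(2J+1)^D}.$$
2. Initialize $\widehat{\mathcal W}=0$. For every $|a|\le J$, repeat $i_0$ times:
   - Run Algorithm 1 on $R(u)=\omega_a(u)X_a(u)-\sum_n\widehat W_{a,n}\mathrm e(n\cdot u)$.
   - Update $\widehat{\mathcal W}_a\leftarrow\mathcal T_s(\widehat{\mathcal W}_a+\widehat{\mathcal R})$.
3. Return $\widehat X=L^{\mathsf H}\widehat{\mathcal W}$, that is,
$$\widehat X(t)=\sum_{|a|\le J}w_a(t)\,|I_a|^{-1/2}\sum_n\widehat W_{a,n}\,\mathrm e\big(n\cdot\pi_a^{-1}t\big).\tag{3}$$

Each query to $R$ takes one query to $X$.

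### 4.2 Error analysis

Put $\ell=\log\frac{k(2+\Gamma)}{\varepsilon\delta\eta}$ and $\bar F=F+16$. The notation $\widetilde O$ hides powers of $\ell$ and $\log\bar F$.

**Theorem 2 (Guarantee for W-ESTR).** *Let $\varepsilon,\delta,\eta\in(0,\frac12)$. Under Assumptions 1–3, with probability at least $1-\eta$,*

$$\Big(\|\widehat X-X^\star\|^2+\|\widehat X-X\|^2\Big)^{1/2}\le(1+\varepsilon)\|G\|+\delta\|X^\star\|.$$

*The algorithm makes*

$$O\Big(k\,\varepsilon^{-6}\ell^{5D+5}\big(d_1+d_2+\log\bar F\log\log\bar F\big)\Big)$$

*nonadaptive queries and runs in time $\widetilde O\big(k\varepsilon^{-6}(d_1+d_2)d_1d_2\big)$. In particular, for scalar signals and fixed $\varepsilon$, it uses $\widetilde O(k)$ samples and $\widetilde O(k)$ time.*

The windows can be removed from the output in two ways.

**Corollary 1 (Form of the output).**

*(a) Theorem 2 remains true if the output must have the form (2), with $\widetilde O(k\varepsilon^{-2})$ terms and unrestricted complex exponents.*

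*(b) In problem (1), $\widetilde O(k)$ samples and $\operatorname{poly}(k,\log\frac1{\delta\eta},\log\bar F)$ time give a sum of $\operatorname{poly}(k,\log\frac1\delta)$ undamped sinusoids that satisfies (1) with probability at least $1-\eta-2^{-\Omega(k)}$.*

The next result shows that the number of queries is optimal up to logarithms, and that the noise factor cannot go below one.

**Theorem 3 (Lower bounds).**

*(a) Suppose that an algorithm, possibly adaptive, achieves $\|\widehat X-X^\star\|\le\|X^\star\|/20$ with probability at least $\frac12$ whenever $G=0$. Then it needs more than $k\max\{d_1,d_2\}/2$ queries.*

*(b) If an algorithm achieves $\|\widehat X-X^\star\|\le c_0\|G\|+\delta\|X^\star\|$ with probability greater than $\frac12$ on every instance, then $c_0\ge1-\delta$.*

## 5. Conclusion and future work

Removing the frequency gap costs only logarithmic factors, in both samples and time. The reason is that one fixed transform gives every exponential sum slices of small total rank, after which subspace exploration and refinement apply.

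Three questions remain. Our output has more than $k$ terms, and we do not know an efficient algorithm that returns exactly $k$. The powers of $\ell$ and $1/\varepsilon$ are unlikely to be optimal. Finally, the bounds grow exponentially with $D$, so signals of many variables need a different transform.

## References

Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A., and Zandieh, A. (2019). A universal sampling method for reconstructing signals with simple Fourier transforms. *STOC*.

Cai, J.-F., Qu, X., Xu, W., and Ye, G.-B. (2016). Robust recovery of complex exponential signals from random Gaussian projections via low rank Hankel matrix reconstruction. *Applied and Computational Harmonic Analysis*, 41.

Chen, X., Kane, D. M., Price, E., and Song, Z. (2016). Fourier-sparse interpolation without a frequency gap. *FOCS*.

Chen, X. and Price, E. (2019). Active regression via linear-sample sparsification. *COLT*.

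Chen, Y. and Chi, Y. (2014). Robust spectral compressed sensing via structured matrix completion. *IEEE Transactions on Information Theory*, 60.

Coifman, R. R. and Meyer, Y. (1991). Remarques sur l'analyse de Fourier à fenêtre. *C. R. Acad. Sci. Paris*, 312.

von zur Gathen, J. and Gerhard, J. (2013). *Modern Computer Algebra*. Cambridge University Press.

Gilbert, A. C., Muthukrishnan, S., and Strauss, M. (2005). Improved time bounds for near-optimal sparse Fourier representations. *Wavelets XI*, SPIE.

Hassanieh, H., Indyk, P., Katabi, D., and Price, E. (2012). Nearly optimal sparse Fourier transform. *STOC*.

Israel, A. (2015). The eigenvalue distribution of time-frequency localization operators. arXiv preprint.

Jain, P., Meka, R., and Dhillon, I. (2010). Guaranteed rank minimization via singular value projection. *NeurIPS*.

Jin, Y., Liu, D., and Song, Z. (2023). Super-resolution and robust sparse continuous Fourier transform in any constant dimension: Nearly linear time and sample complexity. *SODA*.

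Jun, K.-S., Willett, R., Wright, S., and Nowak, R. (2019). Bilinear bandits with low-rank structure. *ICML*.

Kernfeld, E., Kilmer, M., and Aeron, S. (2015). Tensor–tensor products with invertible linear transforms. *Linear Algebra and its Applications*, 485.

Kilmer, M. E., Horesh, L., Avron, H., and Newman, E. (2021). Tensor-tensor algebra for optimal representation and compression of multiway data. *PNAS*, 118.

Kilmer, M. E. and Martin, C. D. (2011). Factorization strategies for third-order tensors. *Linear Algebra and its Applications*, 435.

Kós, G. (2008). Two Turán type inequalities. *Acta Mathematica Hungarica*, 119.

Lee, H. (2022). Improved rates for prediction and identification of partially observed linear dynamical systems. *ALT*.

Lu, C., Feng, J., Lin, Z., and Yan, S. (2018). Exact low tubal rank tensor recovery from Gaussian measurements. arXiv:1806.02511.

Moitra, A. (2015). Super-resolution, extremal functions and the condition number of Vandermonde matrices. *STOC*.

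Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Ostrovskii, D. M. (2024). Near-optimal and tractable estimation under shift-invariance. arXiv preprint.

Peller, V. V. (1988). Wiener–Hopf operators on a finite interval and Schatten–von Neumann classes. *Proceedings of the AMS*, 104.

Price, E. and Song, Z. (2015). A robust sparse Fourier transform in the continuous setting. *FOCS*.

Rochberg, R. (1987). Toeplitz and Hankel operators on the Paley–Wiener space. *Integral Equations and Operator Theory*, 10.

Rodino, L. (1993). *Linear Partial Differential Operators in Gevrey Spaces*. World Scientific.

Song, Z., Sun, B., Weinstein, O., and Zhang, R. (2023). Quartic samples suffice for Fourier interpolation. *FOCS*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yi, Q., Yang, Y., Tang, S., Liu, J., and Wang, Y. (2023). Efficient generalized low-rank tensor contextual bandits. arXiv:2311.01771.

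## Appendix A. Notations and preliminaries

**Definition 1 (Tensor norms).** A tensor is a square summable family of $d_1\times d_2$ matrices. We identify it with the block-diagonal operator having these blocks. Its singular values $\sigma_i$, rank, Frobenius norm $\|\cdot\|_F$, spectral norm $\|\cdot\|_2$ and nuclear norm $\|\cdot\|_*$ are those of the operator.

We use the standard inequalities

$$|\langle\mathcal A,\mathcal M\rangle|\le\|\mathcal A\|_2\|\mathcal M\|_*\le\|\mathcal A\|_2\sqrt{\operatorname{rank}\mathcal M}\,\|\mathcal M\|_F.\tag{4}$$

By von Neumann's trace inequality, $\|\mathcal A\|_{(s)}$ is the maximum of $|\langle\mathcal A,\mathcal M\rangle|$ over in-band $\mathcal M$ with rank at most $s$ and $\|\mathcal M\|_F\le1$. It is therefore a seminorm, bounded by both $\|\mathcal A\|_F$ and $\sqrt s\,\|\mathcal A\|_2$.

**Definition 2 (Admissible functions).** A family of smooth functions is *admissible* if all their derivatives of order $m$ are bounded by $C^{m+1}(m!)^2$, for every $m\ge0$ and with one constant $C$.

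This is the Gevrey class of order two (Rodino, 1993, Section 1.4). It contains cutoff functions, including the bump $\varrho(v)=\exp(-1/(1-v^2))$ on $(-1,1)$, extended by zero. It is preserved by products and, on compact sets, by composition with analytic functions on either side. If $f$ is admissible and supported inside $Q$, or admissible and periodic, then about $c\sqrt{|n|}$ integrations by parts give

$$|\widehat f(n)|\le Ce^{-c\sqrt{|n|}}.\tag{5}$$

**Definition 3 (Windows).** Let $\omega=\varrho/(\sum_{a\in\mathbb Z}\varrho(\cdot-a)^2)^{1/2}$. For $D=1$ and $a\in\mathbb Z$, set

$$t_a=\frac1{1+e^{-a/10}},\qquad l_a=\min\{t_a,1-t_a\},\qquad \pi_a(u)=t_a+l_au,$$

$$I_a=\pi_a(Q),\qquad w_a(t)=\omega\Big(10\log\frac t{1-t}-a\Big).$$

For $D>1$, take products over the coordinates.

By construction $\sum_aw_a^2=1$. In one variable, the argument of $\omega$ at $t=\pi_a(u)$ equals

$$10\big[\log(1+p_au)-\log(1-q_au)\big],\qquad p_a=\frac{l_a}{t_a},\quad q_a=\frac{l_a}{1-t_a},$$

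where $\max\{p_a,q_a\}=1$. This expression is analytic and uniformly bounded on the complex disc $|u|\le\frac34$. For real $u$ it is increasing. Its modulus is at least $10\log\frac98>1$ when $|u|\ge\frac18$, and at most $20\log2<14$ when $|u|\le\frac12$. Hence:

- **(W1)** The functions $\omega_a$ form an admissible family supported in $[-\frac18,\frac18]^D$.
- **(W2)** Each point lies in at most $28^D$ boxes, so $\sum_a\|X_a\|^2\le28^D\|X\|^2$.
- **(W3)** If $|a|>J$, then $w_a$ is supported within distance $e^{-J/10}$ of the boundary of the cube.

The last property holds because some coordinate on the support has $|\log\frac{t_i}{1-t_i}|\ge J/10$.

## Appendix B. Proofs

### B.1 Proof of Theorem 1

We first treat a single window, and then bound the energy near the boundary.

**Lemma 3 (From Toeplitz rank to slice rank).** *Let $Y$ be a function of the form (2) on $Q$, with $|\operatorname{Im}\lambda_{j,i}|\le2\pi F$ and $\|Y\|=1$. Let $\sigma\in(0,\frac12)$. For every $a$, the tensor of Fourier coefficients of $\omega_aY$ is within Frobenius distance $C(\sigma\sqrt k)^{1/2}$ of a tensor that has rank at most $Ck\log^{4D}(1/\sigma)$ and is supported on $|n|\le2F+Ck^2/\sigma$.*

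*Proof.* Fix admissible real functions $\phi$ and $\psi$ as follows. The function $\phi$ equals one on $[-\frac14,\frac14]^D$ and is supported in $[-\frac38,\frac38]^D$. The function $\psi$ is supported in $[-\frac1{16},\frac1{16}]^D$ and has integral one. Then

$$h(u)=\int\phi(u+t)\psi(t)\,dt$$

is admissible, equals one on $[-\frac18,\frac18]^D$, and is supported in $[-\frac7{16},\frac7{16}]^D$. Let $\mathcal H=(H_n)$ be the Fourier coefficients of $hY$.

*Step 1: a low-rank operator with diagonal $\mathcal H$.* Let $M:L_2(Q;\mathbb C^{d_2})\to L_2(Q;\mathbb C^{d_1})$ have kernel

$$\phi(s)Y(s-t)\psi(t)=\sum_{j=1}^k\big(\phi(s)e^{\lambda_j\cdot s}\mathbf b_j\big)\big(\psi(t)e^{-\lambda_j\cdot t}\mathbf c_j\big)^\top .$$

Its rank is at most $k$. On the support of the kernel we have $s-t\in Q$, so $\|M\|_F\le C$. Substituting $u=s-t$, its blocks in the Fourier basis are

$$M_{n,n'}=\int_QY(u)\,\mathrm e(-n\cdot u)\Big[\int\phi(u+t)\psi(t)\,\mathrm e\big(-(n-n')\cdot t\big)\,dt\Big]du.$$

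Thus $M_{n,n}=H_n$. The functions $\phi(u+\cdot)\psi$ form an admissible family, and $\int_Q\|Y\|_F\le1$. So (5) gives

$$\|M_{n,n'}\|_2\le Ce^{-c\sqrt{|n-n'|}}.$$

*Step 2: counting large singular values.* Let $P=\lceil C\log^2(1/\sigma)\rceil$, with $C$ large. Compress $M$ to the indices in one coset of $P\mathbb Z^D$. The compression has rank at most $k$. Its off-diagonal part is a sum of block-weighted shifts, so that part has spectral norm at most

$$\sum_{m\in P\mathbb Z^D\setminus\{0\}}Ce^{-c\sqrt{|m|}}\le\sigma.$$

By Weyl's inequality, the slices $H_n$ in this coset have at most $k$ singular values above $\sigma$ in total. There are $P^D$ cosets. Delete all singular values of $\mathcal H$ that are at most $\sigma$, and call the result $\mathcal H'$. Then $\operatorname{rank}\mathcal H'\le kP^D$.

*Step 3: the deleted part.* Passing to the block diagonal does not increase the nuclear norm. Hence

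$$\|\mathcal H\|_*\le\|M\|_*\le\sqrt k\,\|M\|_F\le C\sqrt k,$$

and therefore

$$\|\mathcal H-\mathcal H'\|_F^2\le\sigma\|\mathcal H\|_*\le C\sigma\sqrt k.$$

*Step 4: the support.* Suppose that $|n_i|=|n|\ge2F$. Put $\mu_j=2\pi\mathrm in_i-\lambda_{j,i}$, so that $|\mu_j|\ge\pi|n|$. The operator $\prod_j(1+\partial_i/\mu_j)$ annihilates $Y(u)\mathrm e(-n\cdot u)$. Integration by parts gives

$$\int_QY(u)\,\mathrm e(-n\cdot u)\prod_{j=1}^k(1-\partial_i/\mu_j)h(u)\,du=0.$$

Expand the product. The term without derivatives is $H_n$. Since $\binom km(m!)^2\le k^{2m}$,

$$\|H_n\|_F\le\sum_{m=1}^k\binom km\frac{\|\partial_i^mh\|_\infty}{(\pi|n|)^m}\le C\sum_{m=1}^k\Big(\frac{Ck^2}{|n|}\Big)^m.$$

This is at most $\sigma$ once $|n|\ge C'k^2/\sigma$. So $\mathcal H'$ is supported on $|n|\le2F+C'k^2/\sigma$.

*Step 5: changing the window.* By (W1), $\omega_aY=\omega_a\cdot hY$. Its Fourier coefficients are therefore the convolution $\widehat\omega_a*\mathcal H$. Let $v$ be the restriction of $\widehat\omega_a$ to $|m|\le P$. By (5), $\|v\|_1\le C$ and $\|\widehat\omega_a-v\|_1\le\sigma$. Young's inequality gives

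$$\|\widehat\omega_a*\mathcal H-v*\mathcal H'\|_F\le\sigma\|\mathcal H\|_F+C\|\mathcal H-\mathcal H'\|_F\le C(\sigma\sqrt k)^{1/2}.$$

The tensor $v*\mathcal H'$ is a linear combination of $(2P+1)^D$ shifts of $\mathcal H'$. Its rank is at most $kP^D(2P+1)^D$, and the radius of its support is larger by at most $P\le C/\sigma$. ∎

For undamped sums, inequalities of the next kind appear in Kós (2008) and Chen et al. (2016). We include a proof that allows damping.

**Lemma 4 (Pointwise bound).** *If $x(t)=\sum_{j\le k}c_je^{\lambda_jt}$ is scalar and $|\operatorname{Re}\lambda_j|\le\Gamma$, then*

$$\sup_{[0,1]}|x|^2\le8k^3(1+\Gamma)\int_0^1|x|^2.$$

*Proof.* We may assume that the exponents are distinct. Put $v(t)=(e^{\lambda_jt})_j$ and $\Sigma(s)=\int_0^svv^{\mathsf H}$. Then

$$\kappa_s(t):=v(t)^{\mathsf H}\Sigma(s)^{-1}v(t)=\max_{x\ne0}\frac{|x(t)|^2}{\int_0^s|x|^2},$$

where the maximum is over sums with these exponents. In particular, $\kappa_s(0)$ is nonincreasing in $s$. Also, $\frac d{ds}\log\det\Sigma(s)=\kappa_s(s)$.

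With $\Lambda=\operatorname{diag}(\lambda_j)$, we have

$$\Lambda\Sigma(s)+\Sigma(s)\Lambda^{\mathsf H}=v(s)v(s)^{\mathsf H}-v(0)v(0)^{\mathsf H}.$$

Multiplying by $\Sigma(s)^{-1}$ and taking traces gives $\kappa_s(0)\le\kappa_s(s)+2k\Gamma$. Averaging over $s\in[\frac12,1]$ yields

$$\kappa_1(0)\le2\log\frac{\det\Sigma(1)}{\det\Sigma(1/2)}+2k\Gamma.\tag{6}$$

Let $\Delta=1/(2k)$, and write $\prod_j(1-e^{\lambda_j\Delta}z)=1-\sum_{m=1}^ka_mz^m$. Then

$$x(t)=\sum_{m=1}^ka_mx(t-m\Delta),\qquad 1+\sum_m|a_m|\le2^ke^{\Gamma/2}.$$

For $s\ge\frac12$, it follows that $\|x\|_{L_2[0,s+\Delta]}\le2^ke^{\Gamma/2}\|x\|_{L_2[0,s]}$. Applying this $k$ times gives $\Sigma(1)\preceq(2^ke^{\Gamma/2})^{2k}\Sigma(\frac12)$. By (6),

$$\kappa_1(0)\le4k^3\log2+2k^2\Gamma+2k\Gamma\le4k^3(1+\Gamma).$$

Finally, apply this endpoint bound to $u\mapsto x(t+u/2)$ if $t\le\frac12$, and to $u\mapsto x(t-u/2)$ otherwise. ∎

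*Proof of Theorem 1.* Apply Lemma 4 to every entry of $X^\star$ along every axis-parallel line. Together with (W3) and $\sum_aw_a^2=1$, this gives

$$\sum_{|a|>J}\|(LX^\star)_a\|_F^2\le16D\,e^{-J/10}k^3(1+\Gamma)\|X^\star\|^2.$$

Choose $J$ so that the right side is at most $\tau^2\|X^\star\|^2/2$, and set $\mathcal W_a^\star=0$ for $|a|>J$.

For $|a|\le J$, the function $X^\star_a$ has the form (2). Its frequencies are still bounded by $F$, because the sides of $I_a$ are shorter than one. Apply Lemma 3, after normalization, with $\sigma=c\tau^2/\sqrt k$, and let $\mathcal W_a^\star$ be the resulting tensor. By (W2), the squared errors sum to at most $C\sigma\sqrt k\,28^D\|X^\star\|^2$. This is at most $\tau^2\|X^\star\|^2/2$ for small $c$. The bounds on $K$ and $N$ follow from Lemma 3. ∎

### B.2 Proof of Lemma 1

Put $\rho=\|\mathcal R\|_F=\|R\|$. The case $\rho=0$ is trivial. Call $n$ *heavy* if $|n|\le N$ and $\|R_n\|_F\ge\theta\rho$. There are at most $\theta^{-2}$ heavy indices.

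*Step 1: location.* Fix a heavy $n$ and one trial. Put $c_{n'}=\langle R_{n'},A\rangle$ and $\mathsf D(\xi)=B^{-1}\sum_{j=0}^{B-1}\mathrm e(j\xi)$. In $L_2(Q)$,

$$z_q(u)=\sum_{n'}c_{n'}\,\mathsf D(n'\cdot\beta-q/B)\,\mathrm e(n'\cdot u).$$

Take the $q$ for which $q/B$ is closest to $n\cdot\beta$ modulo one. Write $z_q(u)=\gamma\,\mathrm e(n\cdot u)+z'(u)$, where the first term is the contribution of $n$.

Let $\|\xi\|$ denote the distance to the nearest integer. We have $|\mathsf D(\xi)|\ge2/\pi$ when $\|\xi\|\le1/(2B)$. The variable $|c_n|^2/\|R_n\|_F^2$ is standard exponential, so it exceeds $1/20$ with probability at least $0.95$. In that event,

$$|\gamma|^2\ge\theta^2\rho^2/50.$$

We also have $|\mathsf D(\xi)|\le\min\{1,1/(2B\|\xi\|)\}$. For $n'\ne n$, this implies

$$|\mathsf D(n'\cdot\beta-q/B)|\le\min\Big\{1,\frac1{B\|(n'-n)\cdot\beta\|}\Big\}.$$

Since $(n'-n)\cdot\beta$ is uniform modulo one, the square of the right side has mean at most $4/B$. Hence $\mathbb E\|z'\|^2\le4\rho^2/B$. With probability at least $0.95$, therefore, $\|z'\|^2\le80\rho^2/B$.

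Condition on $A$ and $\beta$ satisfying both events. For uniform $u$,

$$\mathbb P\big(|z'(u)|>|\gamma|/3\big)\le\frac{36000}{B\theta^2}\le\frac18.$$

So with probability at least $\frac34$, we have $|z'|\le|\gamma|/3$ at both points used in a test. In that case,

$$\Big|z_q(u+2^{-b}\mathbf 1_i)\overline{z_q(u)}-|\gamma|^2\mathrm e(n_i2^{-b})\Big|\le\tfrac79|\gamma|^2.$$

If $r$ is the residue of $n_i$ modulo $2^{b-1}$, then $\mathrm e((n_i-r)2^{-b})$ is $1$ or $-1$ according as the next bit is $0$ or $1$. The test thus returns that bit. By Hoeffding's inequality and a union bound, all $Db_0$ majorities are correct with probability at least $0.9$.

One trial therefore finds $n$ with probability greater than $\frac12$. After $r_0$ trials, $S$ contains all heavy indices with probability at least $0.9$. Writing $\mathcal R_S$ for the restriction to $S$, we then have

$$\|\mathcal R-\mathcal R_S\|_{(2s)}\le\sqrt{2s}\,\theta\rho=\alpha\rho/6.\tag{7}$$

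*Step 2: estimation.* Condition on $S$, which has at most $B'$ elements. Put $M_j=R(u_j)$ and $U_j=M_j/\|M_j\|_F$, choosing any unit matrix if $M_j=0$. Let $\xi_j=\langle A_j,U_j\rangle$. Take fresh standard complex normals $\xi_j'$, and set

$$A_j'=A_j+(\xi_j'-\xi_j)U_j.$$

Given the points $u_j$, the $A_j'$ are independent Gaussian matrices, and they are independent of the $\xi_j$. Direct substitution gives

$$\langle M_j,A_j\rangle A_j=M_j+\big(|\xi_j|^2-1-\bar\xi_j\xi_j'\big)M_j+\|M_j\|_F\,\bar\xi_jA_j'.$$

Split $\widehat R_n-R_n=E_n^{(1)}+E_n^{(2)}+E_n^{(3)}$ according to these three terms, with $-R_n$ included in the first.

- The points $u_j$ are uniform and pairwise independent. Hence $\mathbb E\|E_n^{(1)}\|_F^2\le\rho^2/m$.
- Given the points, the scalar factors in the second term are independent, with mean zero and variance two. Hence $\mathbb E\|E_n^{(2)}\|_F^2=2\rho^2/m$.
- Given the points and the $\xi_j$, each $E_n^{(3)}$ is distributed as $\sqrt V$ times a Gaussian matrix. Here $V=m^{-2}\sum_j\|M_j\|_F^2|\xi_j|^2$ has mean $\rho^2/m$.

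A Gaussian matrix has spectral norm above $C(\sqrt{d_1}+\sqrt{d_2}+x)$ with probability at most $4e^{-x^2}$ (Vershynin, 2018, Theorem 4.4.5, applied to the real and imaginary parts). A union bound gives

$$\mathbb E\max_{n\in S}\|E_n^{(3)}\|_2^2\le C(d_1+d_2+\log B')\rho^2/m.$$

Use the Frobenius norm for the first two terms and the spectral norm for the third:

$$\mathbb E\|\widehat{\mathcal R}-\mathcal R_S\|_{(2s)}^2\le\frac{C\big(B'+s(d_1+d_2+\log B')\big)\rho^2}{m}.$$

By the choice of $m$ and Markov's inequality, this distance is at most $\alpha\rho/6$ with probability at least $0.9$. With (7), each candidate is within $\alpha\rho/3$ of $\mathcal R$ with probability at least $0.8$. Call such a candidate good.

*Step 3: selection.* With probability at least $1-\eta'$, more than half of the candidates are good. A good candidate then has median distance at most $2\alpha\rho/3$, and so does the selected one. The selected candidate is thus within $2\alpha\rho/3$ of a good one, and within $\alpha\rho$ of $\mathcal R$. ∎

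### B.3 Proof of Lemma 2

Let $\mathsf E$ be the left side of the claimed bound. Put $\Delta=\widehat{\mathcal W}-\mathcal W^\star$, so that $\|\Delta\|_F\le\mathsf E$. Expanding $\nu^2=\|\Delta-(\widehat{\mathcal W}-\mathcal C)\|_F^2$ gives

$$\mathsf E^2=\nu^2+2\operatorname{Re}\langle\mathcal Y-\mathcal C,\Delta\rangle-2\operatorname{Re}\langle\mathcal Y-\widehat{\mathcal W},\Delta\rangle.\tag{8}$$

The tensor $\Delta$ is in-band and has rank at most $2s$. So the first inner product has modulus at most $\zeta\mathsf E$.

Let $\Pi$ project each slice onto its retained left singular vectors. Then $\mathcal Y-\widehat{\mathcal W}=(I-\Pi)\mathcal Y$. Also, $(I-\Pi)\Delta=-(I-\Pi)\mathcal W^\star$ has rank at most $K$. By (4),

$$|\langle\mathcal Y-\widehat{\mathcal W},\Delta\rangle|\le\|\mathcal Y-\widehat{\mathcal W}\|_2\,\|(I-\Pi)\Delta\|_*\le\sigma_{s+1}(\mathcal Y)\sqrt K\,\mathsf E.$$

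Weyl's inequality gives

$$\sigma_{s+1}(\mathcal Y)\le\sigma_{s+1-K}(\mathcal Y-\mathcal W^\star)\le\frac{\|\mathcal Y-\mathcal W^\star\|_{(2s)}}{\sqrt{s-K}}\le\frac{\alpha(\nu+\zeta)}{\sqrt K}.$$

Substituting in (8) yields $\mathsf E^2\le\nu^2+2(\alpha\nu+2\zeta)\mathsf E$. Hence $\mathsf E\le\nu+2(\alpha\nu+2\zeta)$. ∎

### B.4 Proof of Theorem 2

*Accuracy.* Let $\mathcal C=LX$, and take $\mathcal W^\star$ from Theorem 1. Every call to Algorithm 1 uses fresh randomness. By Lemma 1 and a union bound, all calls succeed with probability at least $1-\eta$. Assume that they do.

Put $\nu_a=\|\mathcal C_a-\mathcal W_a^\star\|_F$. After $i$ rounds in window $a$, let

$$\mathsf E_{a,i}^2=\|\widehat{\mathcal W}_a-\mathcal W_a^\star\|_F^2+\|\widehat{\mathcal W}_a-\mathcal C_a\|_F^2.$$

The residual has coefficients $\mathcal R=\mathcal C_a-\widehat{\mathcal W}_a$, so $\|\mathcal R\|_F\le\mathsf E_{a,i}$. For $\mathcal Y=\widehat{\mathcal W}_a+\widehat{\mathcal R}$, we have $\mathcal Y-\mathcal C_a=\widehat{\mathcal R}-\mathcal R$. Lemmas 1 and 2 give

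$$\mathsf E_{a,i+1}\le(1+2\alpha)\nu_a+4\alpha\,\mathsf E_{a,i}.$$

Since $4\alpha\le\frac15$ and $\frac{1+2\alpha}{1-4\alpha}\le1+\frac\varepsilon2$, the final value satisfies

$$\mathsf E_a\le(1+\varepsilon/2)\nu_a+\tau\,\mathsf E_{a,0}.$$

This also holds for $|a|>J$, where $\widehat{\mathcal W}_a=\mathcal W_a^\star=0$ and $\mathsf E_a=\nu_a$. Minkowski's inequality and Theorem 1 now give

$$\begin{aligned}\Big(\sum_a\mathsf E_a^2\Big)^{1/2}&\le(1+\varepsilon/2)\|\mathcal C-\mathcal W^\star\|_F+\tau\big(\|\mathcal W^\star\|_F+\|\mathcal C\|_F\big)\\&\le(1+\varepsilon/2+\tau)\|G\|+5\tau\|X^\star\|.\end{aligned}\tag{9}$$

The map $L^{\mathsf H}$ is a contraction, and

$$\widehat X-X=L^{\mathsf H}(\widehat{\mathcal W}-\mathcal C),\qquad \widehat X-X^\star=L^{\mathsf H}(\widehat{\mathcal W}-LX^\star).$$

Replacing $\mathcal W^\star$ by $LX^\star$ adds at most $\tau\|X^\star\|$ to (9). The choice of $\tau$ gives the stated bound.

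*Queries.* No query depends on an earlier response. There are $O(\ell^{D+1})$ calls to Algorithm 1, and each builds $O(\ell)$ candidates. A candidate uses $O(B'b_0\log(2b_0)+m)$ queries. The parameters satisfy

$$K=O(k\ell^{4D}),\qquad B'=O(K\varepsilon^{-4}\ell),\qquad m=O\big(K\varepsilon^{-6}\ell(d_1+d_2)\big),$$

and $b_0\log(2b_0)=O(\ell^2+\log\bar F\log\log\bar F)$. Multiplying these gives the claim.

*Time.* We use two standard facts (von zur Gathen and Gerhard, 2013, Chapters 9 and 10). A polynomial of degree $m$ can be evaluated at $m$ points in $O(m\log^2m)$ operations. The first $m$ Taylor coefficients of a sum of $m$ fractions $c_n/(1-\zeta_nz)$ can be computed at the same cost.

The first fact computes all the $\widehat R_n$, entry by entry, at the points $\mathrm e(-n\cdot\beta)$. The second, with $\zeta_n=\mathrm e(n\cdot\beta)$, evaluates the current approximation along a progression $u+j\beta$. That approximation has at most $s$ nonzero slices. Each distance $\|\cdot\|_{(2s)}$ and each truncation takes $O(B')$ SVDs and one sort. The remaining work consists of FFTs and bit tests. The total is $\widetilde O(k\varepsilon^{-6}(d_1+d_2)d_1d_2)$. ∎

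### B.5 Proof of Corollary 1

(a) Run W-ESTR with $\varepsilon/2$ and $\delta/2$. Consider a one-variable window with $a\le0$, so that $t=l_a(1+u)$. Then

$$w_a(t)=\Omega_a(e^{-t/l_a}),\qquad \Omega_a(y)=\omega_a(-\log y-1).$$

The functions $\Omega_a$, extended by zero, are supported in $[e^{-9/8},e^{-7/8}]$ and form an admissible family. By (5), their Chebyshev coefficients on $[0,1]$ decay like $e^{-c\sqrt m}$. So for any fixed $C_1$, Chebyshev interpolation of degree $O(\ell^2)$ approximates them uniformly within $e^{-C_1\ell}$. This replaces $w_a$ by a sum of $O(\ell^2)$ real exponentials. For $a>0$, use $1-t$ in place of $t$. In $D$ variables, take products.

Substitute these approximations in (3). The result has the form (2), with $O(s\ell^{3D})$ terms. The factor multiplying $w_a$ in (3) has Frobenius norm at most $|I_a|^{-1/2}\sqrt s\,\|\widehat{\mathcal W}\|_F$ everywhere. By (9), this is at most $e^{O(\ell)}(\|G\|+\|X^\star\|)$. For large $C_1$, the substitution therefore changes $\widehat X$ by at most $\frac14\min\{\varepsilon,\delta\}(\|G\|+\|X^\star\|)$. The bound of Theorem 2 follows.

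(b) We use Theorem 1.1 of Chen et al. (2016). Given access to $x^\star+g'$ for any noise $g'$, their algorithm runs in time $\operatorname{poly}(k,\log\frac1\delta)\log^2\bar F$. With probability $1-2^{-\Omega(k)}$, it returns a sum of $\operatorname{poly}(k,\log\frac1\delta)$ sinusoids within distance $O(\|g'\|+\delta\|x^\star\|)$ of $x^\star$.

Run W-ESTR with $\varepsilon=\frac14$, and then run their algorithm on the function (3). This function can be evaluated in time $\widetilde O(k)$ without new samples. By Theorem 2, its distance from $x^\star$ is at most $\frac54\|g\|+\delta\|x^\star\|$. ∎

### B.6 Proof of Theorem 3

(a) Assume that $d_1\ge d_2$; the other case is symmetric. Fix $k$ distinct imaginary exponents allowed by Assumption 1, and fix nonzero vectors $\mathbf c_j$. As the $\mathbf b_j$ vary, the signals (2) form a complex linear space of dimension $p=kd_1$. Draw $X^\star$ from the standard Gaussian law on this space, with respect to $\|\cdot\|$.

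Condition on the algorithm's randomness and on its responses to at most $p/2$ queries. Then $X^\star$ is a shifted standard Gaussian on an affine subspace of dimension $p'\ge p/2$. A Gaussian gives the most mass to a ball when the ball is centered at its mean. A sum of $p'$ standard exponentials is at most $p'/10$ with probability at most $(e/10)^{p'}$. Hence

$$\mathbb P\big(\|\widehat X-X^\star\|^2\le p/20\big)\le e/10.$$

By Markov's inequality, $\|X^\star\|^2>20p$ with probability at most $1/20$. The success probability is thus at most $e/10+1/20<\frac12$ on average, and so it is below $\frac12$ for some signal.

(b) Fix a nonzero signal $Y$. The instances $(X^\star,G)=(Y,-Y)$ and $(-Y,Y)$ both give $X=0$, so the output has the same law in both. The two success events have probability greater than $\frac12$, and therefore intersect. On their intersection, the triangle inequality gives $2\|Y\|\le2(c_0+\delta)\|Y\|$. ∎
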